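\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}{\mathbf 1}
\newcommand{\PP}{\mathcal P}

\title{\bfseries When can Pandora's problem be solved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pandora pays to open boxes containing independent random prizes, and on stopping receives a utility that depends on everything she has found. Olszewski and Weber identified the symmetric utilities for which one particular extension of Weitzman's rule is optimal. We identify those for which the problem can be solved efficiently by any method, assuming $\mathrm P\ne\mathrm{NP}$.

For every monotone symmetric utility that can be evaluated efficiently, there are just two possibilities. Either it is the utility of an employer who gains something from each interview and then hires at increasing marginal cost, and a reservation-value rule is optimal; or the problem is NP-hard, even with prizes from a fixed finite set. No continuity, submodularity or ordering of prizes is assumed. For sums of order statistics with nonincreasing weights the gap is wider. The problem is in P if the weights take at most two values, and is PSPACE-complete otherwise. In particular, it is PSPACE-complete when the utility is the best prize plus half the second best.
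\end{abstract}

\section{Pandora's problem with a general utility}

\subsection{Keeping more than the best prize}

There are $n$ boxes. Box $i$ costs $c_i\ge0$ to open and contains a random prize $x_i$. The prizes are independent and their distributions are known. Pandora opens boxes one at a time, deciding after each whether and where to continue. If she stops having opened the set $S$, her payoff is
\[
u(x_i:i\in S)-\sum_{i\in S}c_i .
\]
The \emph{value} of an instance is the greatest expected payoff she can achieve. Weitzman \cite{W} solved the problem for $u=\max$. Each box is given a reservation value, the boxes are opened in decreasing order of these values, and search ends when the best prize in hand beats the next of them.

Olszewski and Weber \cite{OW} asked how far this solution extends when all the prizes contribute to $u$. They proposed a generalized reservation value and characterized the continuous, monotone, symmetric, submodular utilities for which the resulting rule is always optimal. When that rule fails, however, another may succeed. There might be a different index, or a dynamic program, or an algorithm of some other kind. This suggests a broader question.

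\paragraph{Question 1} \emph{For which utilities can Pandora's problem be solved efficiently, by any method?}

\subsection{What it means to solve the problem}

Let $X$ be an arbitrary set of prizes. They might be numbers, vectors of attributes, or labels. A box contains an element of $X$ or is empty, in which case we write $x_i=0$. A \emph{history} $h$ is a finite multiset of elements of $X$, and a \emph{utility} is a real function of the history. Thus, as in \cite{OW}, utility is symmetric and ignores empty boxes. We join histories with commas, write $x^{[k]}$ for $k$ copies of $x$, and put
\[
u(x\mid h)=u(h,x)-u(h).
\]

\begin{assumption}
$u(\varnothing)=0$, and $u(x\mid h)\ge0$ for all $x$ and $h$.
\end{assumption}

Fix $u$ and a finite set $Y\subseteq X$. In the problem $\PP(u,Y)$ we are given boxes with rational costs and rational distributions on $Y\cup\{0\}$, and a rational tolerance $\gamma>0$, all written in binary. We must find the value to within $\gamma$. Call $u$ \emph{tractable} if $\PP(u,Y)$ can be solved in polynomial time for every finite $Y$.

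\begin{assumption}
For each finite $Y$, the utility of a history $h$ over $Y$ can be computed to within $2^{-k}$ in time polynomial in $|h|+k$.
\end{assumption}

Every tractable utility satisfies Assumption 2, since $u(h)$ is the value of an instance with $|h|$ free boxes of known contents.

\subsection{Hiring utilities}

\begin{definition}
We call $u$ a \emph{hiring utility} if there are functions $f,g:X\to[0,\infty)$ and numbers $0=t_1\le t_2\le\cdots\le\infty$ such that
\begin{equation}\label{hire}
u(x_1,\dots,x_k)=\sum_{\ell=1}^k f(x_\ell)+\sum_{\ell=1}^k\bigl(g(x_\ell)-t_\ell\bigr)^+
\quad\text{whenever } g(x_1)\ge\cdots\ge g(x_k).
\end{equation}
\end{definition}

An employer gains $f(x)$ by interviewing a candidate $x$, and a further $g(x)$ by hiring that candidate. The $\ell$th post costs $t_\ell$ to create, and she fills as many posts as are worthwhile. The utilities characterized in \cite{OW} have $t_2=\infty$, so that there is a single post.

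Unless $\mathrm P=\mathrm{NP}$, this definition answers Question 1. In Section 2 we prove that under Assumptions 1 and 2 every other utility gives an NP-hard problem. In Section 3 we show that hiring utilities are tractable. Section 4 strengthens NP-hardness to PSPACE-completeness for weighted sums of order statistics.

The two hardness theorems are the contribution of this paper. The optimality result in Section 3 is known in substance from Kleinberg, Waggoner and Weyl \cite{KWW}, Singla \cite{S} and Choi \cite{C}. Choi's paper is the closest to ours. He shows that a uniformly optimal index rule can exist only if the payoff satisfies gross substitutes for each realization of the prizes. He also shows that this condition suffices when the selection payoff is a sum of selected values less a fixed bundle cost, although not in general. Those results rule out indices, whereas ours rule out all efficient algorithms.

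Computational hardness was already known when the set function is part of the input or is given by an oracle \cite{S,BEFF}. It was also known for several changes to the rules of search \cite{ASZ,BFLL,FLL,DKLP}. We keep the rules as they are and classify each fixed utility separately, in the spirit of Schaefer's dichotomy for satisfiability \cite{Sch}. The hardness we find comes from uncertainty. If contents are known and $Y$ is fixed, one can simply try every possible number of copies of each prize.

\paragraph{Example 1.} Let prizes be positive numbers. Let $u$ be the best prize plus $w$ times the second best, where $w\in[0,1]$ is rational. One may think of a student who takes a major and a minor. For $w=0$ and $w=1$ this is a hiring utility, and the boxes should be opened in Weitzman's order. For every other $w$ we shall see that the problem is PSPACE-complete. Yet for all $w$ the payoff is an assignment valuation, and so satisfies gross substitutes.

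\section{Necessary conditions for tractability}

Define the \emph{overlap} of prizes $x,y$ at history $h$ by
\[
H_u(x,y\mid h)=u(x\mid h)-u(x\mid h,y).
\]
It is symmetric in $x$ and $y$. We omit $h$ when it is empty.

Boxes of known contents can be used to alter the utility. Say that $v$ is \emph{derived} from $u$ if, up to the additive constant that makes $v(\varnothing)=0$,
\begin{equation}\label{derived}
v(b)=u(h,b)\qquad\text{or}\qquad v(b)=\max\{u(h,b),\ u(h,b,z)-c\}
\end{equation}
for some history $h$, prize $z$ and rational $c\ge0$. Derived utilities inherit Assumptions 1 and 2.

An instance for $v$ becomes an instance for $u$ if we add free boxes holding the prizes in $h$ and, in the second case, a box of cost $c$ holding $z$. We call this last box the \emph{option}. The added boxes reveal nothing, so nothing is lost by leaving them to the end. At that point it is optimal to open the free ones and then decide on the option. Hence the two values differ only by the constant. Moreover, any policy for the enlarged instance gives one at least as good for the original, by ignoring the added boxes. So hardness passes from $v$ to $u$.

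There are two local obstructions to tractability:
\begin{align}
H_v(x,y)&<0,\tag{C}\\
H_v(x,y)&<\min\{H_v(x,x),\,H_v(y,y)\}.\tag{F}
\end{align}
Under (C), where $x=y$ is allowed, the prizes are complements. Under (F), which we call a \emph{fork}, each is a better substitute for itself than for the other. The following lemmas are proved in Appendices A and B.

\begin{lemma}
Suppose $u$ satisfies Assumption 1, and no utility derived from $u$ has prizes satisfying (C) or (F). Then $u$ is a hiring utility.
\end{lemma}

\begin{lemma}
Suppose $v$ satisfies Assumptions 1 and 2, and $x,y$ satisfy (C) or (F). Then $\PP(v,\{x,y\})$ is NP-hard. It is also NP-hard to compute the successive decisions of a deterministic policy whose expected payoff is within $\gamma$ of the value.
\end{lemma}

\begin{theorem}
Suppose $u$ satisfies Assumptions 1 and 2 and is not a hiring utility. Then there is a finite set $Y$ for which $\PP(u,Y)$ is NP-hard. So is computing the decisions of a deterministic policy that is optimal to within $\gamma$.
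\end{theorem}

\begin{proof}
By Lemma 1 some derived utility $v$ has prizes $x,y$ satisfying (C) or (F). Apply Lemma 2, and let $Y$ consist of $x$, $y$ and the prizes used in \eqref{derived}.
\end{proof}

\section{Sufficient conditions for tractability}

Let $u$ be a hiring utility, and put $f(0)=g(0)=0$. If $c_i>Ef(x_i)$, define the reservation value $\sigma_i\in\mathbb R$ by
\[
E\bigl(g(x_i)-\sigma_i\bigr)^+=c_i-Ef(x_i).
\]
Otherwise put $\sigma_i=\infty$. For $s\ge0$ let
\[
L(s)=\#\{\ell:t_\ell\le s\},\qquad N_h(s)=\#\{x\in h:g(x)>s\},
\]
and let $a(h)=\inf\{s\ge0:N_h(s)<L(s)\}$. This finite number is the standard that a new candidate must beat to be hired.

\begin{theorem}
For a hiring utility it is optimal to open boxes in decreasing order of $\sigma_i$, stopping as soon as the next reservation value is at most $a(h)$. The value is
\begin{equation}\label{value}
\sum_{i=1}^n\bigl(Ef(x_i)-c_i\bigr)^++\int_0^\infty E\min\{M(s),L(s)\}\,ds,
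\end{equation}
where $M(s)=\#\{i:\min(g(x_i),\sigma_i)>s\}$. Under Assumption 2, $u$ is tractable.
\end{theorem}

\begin{proof}
We use the capped-value argument of \cite{KWW}. Suppose a policy ends with opened set $S$ and history $h$. The second sum in \eqref{hire} is $\int_0^\infty\min\{N_h,L\}\,ds$. Put $N'(s)=\#\{i\in S:\sigma_i\le s<g(x_i)\}$. Since $N_h\le M+N'$,
\begin{equation}\label{layer}
\min\{N_h,L\}\le\min\{M,L\}+N'.
\end{equation}
Also $\int_0^\infty N'\,ds\le\sum_{i\in S}(g(x_i)-\sigma_i)^+$. The event $i\in S$ is independent of $x_i$, so taking expectations bounds the expected payoff by \eqref{value}.

The stated rule opens every box with $\sigma_i=\infty$ and none with $\sigma_i\le0$. It therefore attains the bound if \eqref{layer} is an equality for almost every $s$. Number the boxes in the rule's order, put $\sigma_0=\infty$ and $\sigma_{n+1}=-\infty$, and suppose the rule opens $k$ boxes.
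\begin{itemize}
\item If $s>\sigma_k$, then $N_h=M+N'$. Also $N_h\le L$, because fewer than $L(s)$ prizes had $g>s$ when box $k$ was opened.
\item If $\sigma_{k+1}<s<\sigma_k$, then $N'=0$ and $N_h=M$.
\item If $s<\sigma_{k+1}$, then $N'=0$ and $M\ge N_h\ge L$, because $s<a(h)$.
\end{itemize}
Equality holds in each case.

It remains to obtain the parameters from $u$. On histories of at most $n$ prizes from $Y$, \eqref{hire} stays true if $f(x)$, $g(x)$ and $t_\ell$ are replaced, respectively, by
\begin{gather*}
u(x\mid x^{[n]})=f(x)+(g(x)-t_{n+1})^+,\qquad u(x)-u(x\mid x^{[n]})=\min\{g(x),t_{n+1}\},\\
\max_{x\in Y}\bigl[u(x)-u(x\mid x^{[\ell-1]})\bigr]=\min\{t_\ell,\max_Y g\}.
\end{gather*}
By Assumption 2 we can approximate these to within $\gamma/(6n)$ by the parameters of a rational hiring utility. This changes every payoff by at most $\gamma/2$. The integrand in \eqref{value} is then a step function with polynomially many steps. Each step can be evaluated in polynomial time, since $M(s)$ is a sum of independent indicators.
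\end{proof}

\section{Weighted sums of order statistics}

Now let $X$ be the positive rationals, with the possible prizes of each box listed in the input. Fix rational weights $w_1\ge w_2\ge\cdots\ge0$, where $w_\ell$ is computable in time polynomial in $\ell$, and let
\begin{equation}\label{rank}
u(x_1,\dots,x_k)=\sum_{\ell=1}^k w_\ell x_\ell\qquad\text{for }x_1\ge\cdots\ge x_k .
\end{equation}
This family is considered in \cite[Theorem 4]{OW}, where the rule of that paper is found to require $w_2=w_3=\cdots$.

\begin{theorem}
For the utility \eqref{rank}, deciding whether the value is at least a given rational is in P if the sequence $(w_\ell)$ takes at most two distinct values. Otherwise it is PSPACE-complete.
\end{theorem}

The proof is in Appendix C.

\subsection{Applications}

In Example 1 the weights are $1,w,0,0,\dots$, so the problem is PSPACE-complete for $0<w<1$. If instead prizes come from a fixed finite set $Y$, the decision problem is in NP. Indeed, some optimal policy depends only on the unopened boxes and the two best prizes. That pair changes at most $2|Y|$ times, so the policy reaches only $n^{O(|Y|)}$ states, and it can be guessed and evaluated. Thus NP-hardness in Theorem 1 cannot be replaced by PSPACE-hardness unless $\mathrm{NP}=\mathrm{PSPACE}$.

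Next suppose all prizes are identical, and $k$ of them are worth $\psi(k)$, where Assumptions 1 and 2 hold. Example 1 of \cite{OW} solves this problem for concave $\psi$. With a single kind of prize, \eqref{hire} says exactly that $\psi$ is concave. Hence the problem is NP-hard for every other $\psi$.

Finally, suppose prizes have two attributes, and Pandora receives the best value found of the first plus the best value found of the second. The prizes $(1,0)$ and $(0,1)$ form a fork. So this sum of two Weitzman utilities is NP-hard, even with just these two prizes.

\section{Conclusions}

For monotone symmetric utilities, reservation values already solve every version of Pandora's problem that can be solved efficiently, unless $\mathrm P=\mathrm{NP}$. In particular, whenever a utility is tractable, the order of opening can be fixed before any prize is seen.

Our reductions use exponentially small differences in payoff. They do not exclude good approximations, and it would be useful to know which utilities admit them. We also do not know whether PSPACE-hardness extends from \eqref{rank} to every continuous utility of real prizes that is not a hiring utility.

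\section*{Appendix}
\appendix

\section{Proof of Lemma 1}

Write $H=H_u$ and $e_h(x)=H(x,x\mid h)$. The hypothesis, applied to derived utilities without an option, gives
\[
H(x,y\mid h)\ge\min\{e_h(x),e_h(y)\}\ge0 .
\]
In particular, $u(x\mid h)$ does not increase as $h$ grows.

Suppose $v$ is derived using the history $h$ and an option on $y$ at cost $c$. Put $\phi(b)=(u(y\mid h,b)-c)^+$, which does not increase as $b$ grows. For any prizes $s,s'$,
\begin{equation}\label{Hv}
H_v(s,s')=H(s,s'\mid h)+\phi(s)+\phi(s')-\phi(\varnothing)-\phi(s,s').
\end{equation}

\paragraph{Step 1.} We show that
\begin{equation}\label{min}
H(x,y\mid h)=\min\{e_h(x),e_h(y)\}.
\end{equation}
By symmetry it suffices to prove $H(x,y\mid h)\le e_h(x)$. This is a case of the familiar local condition for gross substitutes \cite{RGP}. If it fails, choose a rational $c$ with
\[
e_h(x)<u(y\mid h)-c<H(x,y\mid h).
\]
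Then $c>u(y\mid h,x)\ge0$, so $\phi(x)=\phi(x,x)=0$. By \eqref{Hv}, $H_v(x,x)=e_h(x)-\phi(\varnothing)<0$, which is (C).

\paragraph{Step 2.} We show that
\begin{equation}\label{dead}
e_h(x)<e_h(y)\quad\Longrightarrow\quad u(x\mid h,y)=u(x\mid h,y,x^{[k]})\ \text{ for all }k.
\end{equation}
Assume $e_h(x)<e_h(y)$. We first claim that $H(x,y\mid h,x)=0$. If not, choose a rational $c$ with $u(y\mid h)-c=e_h(x)+\eta$, where
\[
0<\eta<\min\{e_h(y)-e_h(x),\ H(x,y\mid h,x)\}.
\]
Then $c>u(y\mid h,y)\ge0$. We have $\phi(\varnothing)=e_h(x)+\eta$ and $\phi(x)=\eta$, while $\phi$ vanishes at $(x,x)$ and at every history containing $y$. So \eqref{Hv} gives
\[
H_v(x,y)=0,\qquad H_v(x,x)=\eta,\qquad H_v(y,y)=e_h(y)-e_h(x)-\eta .
\]
This is a fork, and the claim follows.

By \eqref{min} and the claim,
\begin{equation}\label{one}
u(x\mid h,y)=u(x\mid h,x)=u(x\mid h,x,y).
\end{equation}
Thus $e_{(h,y)}(x)=0$, and so $H(x,y\mid h,y)=0$ by \eqref{min}. That is, $u(y\mid h,x,y)=u(y\mid h,y)$. Therefore
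\[
e_{(h,x)}(y)=u(y\mid h,x)-u(y\mid h,y)=e_h(y)-e_h(x)>0 .
\]
The claim and \eqref{min} now force $e_{(h,x)}(x)=0$. Hence the hypothesis of \eqref{dead} holds again at $(h,x)$. Applying \eqref{one} repeatedly proves \eqref{dead}.

\paragraph{Step 3.} Define
\[
f(x)=\lim_{k\to\infty}u(x\mid x^{[k]})\ge0,\qquad m_h(x)=u(x\mid h)-f(x),\qquad g=m_\varnothing .
\]
By Step 1, $u(x\mid h,y)\ge u(x\mid h,x)$ for all $h,x,y$. Replacing the prizes of $h$ by $x$ one at a time gives $u(x\mid h)\ge u(x\mid x^{[|h|]})$, so $m_h\ge0$. In particular,
\[
m_h(x)-e_h(x)=m_{(h,x)}(x)\ge0 .
\]
If $e_h(x)<e_h(y)$ for some $y$, then \eqref{dead} gives $u(x\mid h,y)\le u(x\mid x^{[k]})$ for all $k$. In that case $0=m_{(h,y)}(x)=m_h(x)-e_h(x)$. Whether or not such a $y$ exists, we conclude that
\begin{equation}\label{cap}
e_h(x)=\min\Bigl\{m_h(x),\ \sup_y e_h(y)\Bigr\}.
\end{equation}
Combining this with \eqref{min} gives $H(x,y\mid h)=\min\{m_h(x),e_h(y)\}$, or equivalently
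\[
m_{(h,y)}(x)=\bigl(m_h(x)-e_h(y)\bigr)^+ .
\]
By induction on $|h|$, there are numbers $a_h\ge0$ such that
\begin{equation}\label{thr}
m_h(x)=(g(x)-a_h)^+\qquad\text{for all }x.
\end{equation}

\paragraph{Step 4.} Suppose $g(y)\ge g(x)$. By \eqref{cap} and \eqref{thr}, $e_h(y)\ge e_h(x)$ for every $h$. So $u(x\mid h,y)=u(x\mid h,x)$ by \eqref{min}. It follows that if $h$ consists of $\ell-1$ prizes whose $g$-values are all at least $g(x)$, then
\[
m_h(x)=m_{x^{[\ell-1]}}(x)=:g_\ell(x).
\]
Adding the prizes in decreasing order of $g$, we obtain $u(x_1,\dots,x_k)=\sum_\ell[f(x_\ell)+g_\ell(x_\ell)]$.

Put $t_\ell=\sup_x[g(x)-g_\ell(x)]$. Then $0=t_1\le t_2\le\cdots$, and it remains to show that $g_\ell=(g-t_\ell)^+$. If $g_\ell(x)=0$, then $t_\ell\ge g(x)$, as required. Suppose $g_\ell(x)>0$, and take any prize $y$. Let $h$ be $\ell-1$ copies of whichever of $x,y$ has the larger $g$. By \eqref{thr},
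\[
g(y)-g_\ell(y)\le a_h=g(x)-g_\ell(x).
\]
So $x$ attains the supremum defining $t_\ell$, and $g_\ell(x)=g(x)-t_\ell$. \qed

\section{Proof of Lemma 2}

We begin with a device that is also used in Appendix C. Given positive integers $a_i$ and a small $\epsilon>0$, let \emph{rare box} $i$ be nonempty with probability
\[
p_i=\frac{\epsilon a_i}{1+\epsilon a_i}.
\]
If its cost is $p_i\theta_i$, we may instead charge $\theta_i$ when it is opened and found nonempty. This changes no expected payoff, because the decision to open a box is independent of its contents.

Fix a deterministic policy. Let $G_J$ be its expected payoff under this accounting, conditional on $J$ being the set of nonempty rare boxes. That event has probability $Q\prod_{i\in J}\epsilon a_i$, where $Q=\prod_i(1-p_i)$. So the expected payoff is
\begin{equation}\label{exp}
Q\Bigl[G_\varnothing+\epsilon\sum_i a_iG_i+\epsilon^2\sum_{i<i'}a_ia_{i'}G_{ii'}+O(\epsilon^3)\Bigr].
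\end{equation}
When $\epsilon\sum a_i\le1$, the remainder is at most $(\epsilon\sum a_i)^3\max_J|G_J|$ in absolute value.

Throughout, the constants in $O(\cdot)$ are independent of $\epsilon$ and of the policy. They are at most $2^{\mathrm{poly}}$ in the length of the problem being reduced, since Assumption 2 bounds the utilities in this way. Hence a sufficiently small $\epsilon$ needs only polynomially many digits. With $a(R)=\sum_{i\in R}a_i$, we shall use the standard identity
\begin{equation}\label{sq}
\sum_{i\in R}a_i\Bigl(T-\frac{a_i}2\Bigr)-\sum_{\substack{i<i'\\ i,i'\in R}}a_ia_{i'}=\frac{T^2-(a(R)-T)^2}2 .
\end{equation}

We reduce from the NP-complete problem \textsc{Partition}: given positive integers $a_i$ with even sum $2T$, is there a set $R$ with $a(R)=T$? Each rare box, when nonempty, contains $y$ with probability $\mu$ and otherwise $x$. Its charge is $\theta_i=\theta+\epsilon\beta_i$, where $\beta_i\ge0$. The parameters are chosen below. Put
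\[
r(b)=(1-\mu)v(x\mid b)+\mu v(y\mid b)-\theta .
\]
Finding box $i$ nonempty at history $b$ brings an expected gain of $r(b)-\epsilon\beta_i$, and finding it empty brings nothing. Conditional on $J$ the prizes are still independent, so $G_J$ is the expected sum of the gains from the boxes opened.

\paragraph{Case (C).} Choose $\theta\ge0$ so that $r(\varnothing)=0$. Then
\[
r(y)=-(1-\mu)H_v(x,y)-\mu H_v(y,y),
\]
which is positive for a small rational $\mu>0$. Fix such a $\mu$, and let
\[
\kappa=(1-\mu)r(x)^++\mu r(y)>0,\qquad \beta_i=\kappa(T-a_i/2).
\]
Let $R$ be the set of boxes that the policy leaves closed when all boxes are empty. If $J\subseteq R$, it finds nothing. Otherwise it finds a first prize $s$, for a gain of at most $0$, and a second prize can add at most $r(s)^+$. Hence
\begin{equation}\label{C}
G_\varnothing=0,\qquad G_i=-\epsilon\beta_i+\epsilon\beta_i\ind[i\in R],\qquad G_{ii'}\le\kappa-\kappa\ind[i,i'\in R].
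\end{equation}
For any $R$, the following policy attains the last bound to within $O(\epsilon)$. Open the boxes outside $R$ until a prize appears, stopping if none does. After a prize, open remaining boxes for as long as $r(b)>0$.

\paragraph{Case (F).} Suppose some overlap between prizes in $\{x,y\}$ is negative at a history $b$ over $\{x,y\}$. Then we can apply Case (C) to $v(b,\cdot)-v(b)$. We may therefore assume that all such overlaps are nonnegative, so that gains do not increase as the history grows.

Let $d=\min\{H_v(x,x),H_v(y,y)\}-H_v(x,y)>0$. Choose $\theta$ so that
\[
r_0:=r(\varnothing)=H_v(x,y)+d/4 .
\]
As $\mu\to0$, $r(y)$ tends to $d/4$ and $r(x)$ tends to a limit of at most $-3d/4$. Fix a rational $\mu>0$ with $r(x)<0<r(y)$.

Add one more box $Z$, containing $x$ or $y$ with probability $1/2$ each. Set its cost so that opening it at the empty history has expected gain
\[
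\zeta=r_0-r(y)/2>0 .
\]
Once any prize has been found, its gain is at most $\zeta-H_v(x,y)-d/2<0$. This inequality, $r(x)<0$ and Assumption 1 show that the cost of $Z$ and $\theta$ are positive.

A policy that does not open $Z$ when all rare boxes are empty earns only $O(\epsilon)$. Opening $Z$ alone earns $\zeta$, so such policies may be disregarded. For any other policy, let $R$ be the set of rare boxes still closed when, all rare boxes being empty, it opens $Z$. Then $G_\varnothing=\zeta$.

If $J$ is not contained in $R$, the first prize comes from a rare box. Further gains are possible only if that prize is $y$. So $G_i\le r_0-\epsilon\beta_i$ and $G_{ii'}\le r_0+\mu r(y)$. If $J\subseteq R$, the first prize comes from $Z$, and
\begin{align*}
G_i&\le\zeta+\tfrac12\bigl(r(y)-\epsilon\beta_i\bigr)=r_0-\tfrac12\epsilon\beta_i,\\
G_{ii'}&\le\zeta+\tfrac12\bigl(r(y)+\mu r(y,y)^+\bigr)=r_0+\tfrac12\mu r(y,y)^+ .
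\end{align*}
Let $\kappa=\mu\bigl(r(y)-\tfrac12r(y,y)^+\bigr)$, which is positive because $r(y,y)\le r(y)$. Let $\beta_i=2\kappa(T-a_i/2)$. Our bounds read
\begin{equation}\label{F}
G_i\le r_0-\epsilon\beta_i+\tfrac12\epsilon\beta_i\ind[i\in R],\qquad
G_{ii'}\le r_0+\mu r(y)-\kappa\ind[i,i'\in R].
\end{equation}
For any $R$, the following policy attains the first bound exactly and the second to within $O(\epsilon)$. Open the rare boxes outside $R$ and then $Z$, until a prize appears. Then open remaining rare boxes for as long as $r(b)>0$.

\paragraph{Conclusion.} Substitute \eqref{C} or \eqref{F} into \eqref{exp} and use \eqref{sq}. In both cases the best payoff among policies with a given $R$ is
\[
Q\Bigl[C-\frac\kappa2\epsilon^2\bigl(a(R)-T\bigr)^2+O(\epsilon^3)\Bigr],
\]
where $C$ collects the terms that do not depend on $R$. By Assumption 2 we can compute $C$, and round all costs up to rationals, with error $O(\epsilon^3)$ in polynomial time.

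For small $\epsilon$ the value is at least $Q(C-\kappa\epsilon^2/8)$ if a partition exists, and at most $Q(C-3\kappa\epsilon^2/8)$ otherwise. A tolerance $\gamma\le Q\kappa\epsilon^2/16$ separates these cases. Moreover, if a partition exists, every deterministic policy within $\gamma$ of optimal has $a(R)=T$. Its set $R$ can be read off by running it against empty rare boxes. \qed

\section{Proof of Theorem 3}

Suppose $w_\ell=w_1$ for $\ell\le k$ and $w_\ell=w_{k+1}$ thereafter. Then \eqref{hire} holds with $f(x)=w_{k+1}x$, $g(x)=(w_1-w_{k+1})x$, $t_1=\cdots=t_k=0$ and $t_{k+1}=\infty$. Formula \eqref{value} gives the exact value in polynomial time.

For general weights, depth-first backward induction has depth $n$ and uses rationals of polynomial length, so the problem is in PSPACE.

It remains to prove hardness. Put $d_\ell=w_\ell-w_{\ell+1}$, and fix $j<k$ with $d_j,d_k>0$. We first express a game as a stochastic optimization problem, with chance in place of the adversary as in \cite{P}. We then construct boxes that reproduce this problem in the $\epsilon^2$ term of \eqref{exp}.

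\subsection*{Step 1. A game}

A \emph{subset-sum game} is given by natural numbers $T$ and $\alpha_q^+,\alpha_q^-$, for $q=1,\dots,2m$. At move $q$ one of $\alpha_q^\pm$ is chosen, by an adversary if $q$ is odd and by the player if $q$ is even. The player wins if the chosen numbers sum to $T$. Deciding whether she has a winning strategy is PSPACE-complete \cite[Lemma 2]{FJ}.

Let $K=m+1$, and define
\[
\lambda_\ell=0.9\,w_{k+\ell}+0.1\,w_{k+\ell-1},\qquad D=\lambda_1-\lambda_2>0,\qquad \rho=\lceil1+2w_1/D\rceil\ge3,
\]
\[
W=2w_1\rho^K,\qquad \Sigma=1+T+\sum_q(\alpha_q^++\alpha_q^-),\qquad B=\lceil2^{K+3}\Sigma W/D\rceil>\Sigma .
\]
There are $4m$ \emph{items} $i=(q,\pm)$, with sizes $a_i=3^qB+\alpha_q^\pm$. Each item has a \emph{date} $t(i)$. Items $(2t-1,+)$ and $(2t,\pm)$ have date $t$, while $(2t-1,-)$ has date $t+1$. Put
\[
A=\sum_ia_i,\qquad T^*=T+B\sum_q3^q,\qquad \eta=\frac{2^{-K}}{200(A+3\Sigma)W},\qquad \eta_s=\eta\rho^s .
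\]
By uniqueness of base-3 expansions, $a(S)=T^*$ if and only if $S$ contains exactly one item for each $q$ and the corresponding $\alpha$'s sum to $T$.

Let $\xi_1,\dots,\xi_K$ be independent uniform signs, and put
\[
U_t=\sum_{s\le t}\lambda_{t+1-s}\eta_s\xi_s\quad(t\le K),\qquad U_*=\sum_{s\le K}w_{k+K+1-s}\eta_s\xi_s .
\]
These have mean zero and absolute value at most $\eta W$. A \emph{plan} is a random set $S$ of items such that whether $i\in S$ is determined by $\xi_1,\dots,\xi_{t(i)}$. Its score is
\[
\Phi(S)=E\Bigl[-\frac{(a(S)-T^*)^2}{200}+\sum_{i\in S}a_iU_{t(i)}+\sum_{i\notin S}a_iU_*\Bigr].
\]
Let $\Phi^*=\frac12BD\sum_{t\le m}3^{2t-1}\eta_t>0$.

\begin{lemma}
If the player has a winning strategy, some plan scores at least $\Phi^*-\Sigma\eta W$. Otherwise every plan scores at most $\Phi^*-3\Sigma\eta W$.
\end{lemma}

\begin{proof}
If $a(S)\ne T^*$ for some $\xi$, then
\[
\Phi(S)\le-2^{-K}/200+A\eta W=-3\Sigma\eta W .
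\]
Now suppose $a(S)=T^*$ for all $\xi$. The first and third terms of $\Phi$ then have mean zero. Let $I_t$ indicate that $(2t-1,+)\in S$. The contribution of the $\alpha$'s to the second term is at most $\Sigma\eta W$ in absolute value. The rest of that term contributes
\begin{equation}\label{drift}
B\sum_{t\le m}E\Bigl[3^{2t}U_t+3^{2t-1}\bigl(U_{t+1}+I_t(U_t-U_{t+1})\bigr)\Bigr]=B\sum_{t\le m}3^{2t-1}E[I_tD_t],
\end{equation}
where
\[
D_t=E[U_t-U_{t+1}\mid\xi_1,\dots,\xi_t]=\sum_{s\le t}(\lambda_{t+1-s}-\lambda_{t+2-s})\eta_s\xi_s .
\]
The term $s=t$ dominates, since $\xi_tD_t\ge D\eta_t-w_1\eta_t/(\rho-1)\ge D\eta_t/2$. So \eqref{drift} is maximized by taking $I_t=\ind[\xi_t=1]$ for all $t$, and it then equals $\Phi^*$. Any other choice loses at least $2^{-K}BD\eta/2\ge4\Sigma\eta W$.

Finally, the plans in which always $a(S)=T^*$ and $I_t=\ind[\xi_t=1]$ are exactly the winning strategies, with $\xi_t$ as the adversary's $t$th move.
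\end{proof}

\subsection*{Step 2. A fork}

Call $x=2/d_k$ and $y=x+2/d_j$ the \emph{large} prizes. If a history $b$ consists of $N$ large prizes, of which $N'$ equal $y$, then
\[
u(x\mid b)=xw_{N+1},\qquad u(y\mid b)=xw_{N+1}+(y-x)w_{N'+1}.
\]
Derive $v$ from the history $h=(y^{[j-1]},x^{[k-j-1]})$, which has $k-2$ prizes, and an option on $y$ at cost
\[
c=xw_k+(y-x)w_j-1\ge3 .
\]
For a history $b$ of large prizes, the surplus $u(y\mid h,b)-c$ of the option is $1+xd_{k-1}$ at $b=\varnothing$, is $1$ at $b=x$, is $-1$ at $b=y$, and is at most $-1$ when $|b|\ge2$. It follows that $v(x)=xw_k\ge2$, $v(y)=c$, and
\begin{equation}\label{table}
\begin{array}{c|ccc}
 & b=x & b=y & |b|\ge2\\ \hline
v(x)-v(x\mid b) & 1 & 0 & \ge1\\
v(y)-v(y\mid b) & 0 & 1 & \ge1
\end{array}
\end{equation}

We shall also use \emph{small} prizes $\tau_1\ge\tau_2\ge\cdots$, of total size $O(\epsilon)$. For small $\epsilon$ these rank below the large prizes and do not change the sign of the option's surplus. Hence
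\begin{equation}\label{small}
v(b,\tau)=v(b)+\sum_\ell w_{N(b)+\ell}\,\tau_\ell ,
\end{equation}
where $N(b)$ counts all large prizes, including those in $h$ and the option if it is taken. In particular, $N(y)=k-1$, while $N(b)=k$ if $b=x$ or $|b|=2$. By Section 2 it suffices to prove hardness for $v$.

\subsection*{Step 3. The boxes}

A box of \emph{type} $(p,\mu,r)$ holds a large prize with probability $p$, and that prize is $y$ with conditional probability $\mu$. Its cost is $p[(1-\mu)v(x)+\mu v(y)-r]$, which is positive if $r<1$. As in Appendix B, we charge the bracketed amount only when a large prize is found. Ignoring small prizes, \eqref{table} shows that finding it brings an expected gain of
\begin{equation}\label{gain}
r,\qquad r-(1-\mu),\qquad r-\mu,\qquad\text{at most }r-1,
\end{equation}
according as the large prizes already found are none, just $x$, just $y$, or two or more.

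Take a small $\delta>0$ and let $\epsilon=\delta^4$. Constants in $O(\cdot)$ are independent of $\delta$, so a sufficiently small $\delta$ again has polynomially many digits.

There are $K+1$ \emph{main boxes}. Main box $s$ has type $(\pi_s,\nu_s,z_s)$, where
\[
(\pi_s,\nu_s,z_s)=(\delta,\ 0.4,\ 0.16-\delta s)\quad(s\le K),\qquad
(\pi_{K+1},\nu_{K+1},z_{K+1})=(1,\ 0.6,\ 0.14).
\]
If box $s\le K$ has no large prize, it holds the small prize $\epsilon\eta_s(2+\xi_s)$. The signs $\xi_s$ are independent of everything else. Since $\rho\ge3$, the small prizes are nondecreasing in $s$. Let $P_s=\pi_s(1-\delta)^{s-1}$ be the probability that $s$ is the first main box holding a large prize.

Each item $i$ is a rare box of type $(p_i,\ r_i-r_i',\ r_i-\epsilon\beta_i)$, which is empty when it has no large prize. Write $\phi_{is}=r_i-\nu_sr_i'-z_s$. We determine $r_i$ and $r_i'$ by the two linear equations
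\[
r_i-0.4\,r_i'=0.16-\delta\bigl(t(i)+\tfrac12\bigr),\qquad \sum_{s=t(i)+1}^{K+1}P_s\phi_{is}=0 .
\]
The first says that $\phi_{is}=\delta(s-t(i)-\frac12)$ for $s\le K$. The second then gives $r_i-0.6\,r_i'=0.14+O(\delta)$. Thus
\[
r_i=0.2+O(\delta),\qquad r_i'=0.1+O(\delta).
\]
Let $\bar U_t$ and $\bar U_*$ be the sums defining $U_t$ and $U_*$ with every $\xi_s$ replaced by $2$. Define $\beta_i$, which does not depend on $\delta$, by
\begin{equation}\label{beta}
0.4\,\beta_i+\bar U_*-\bar U_{t(i)}=\frac{A-T^*-a_i/2}{100}.
\end{equation}

\subsection*{Step 4. An optimal policy follows a plan}

Take a deterministic policy that is optimal from every state.

\emph{(i) After a large prize.} Small prizes and the $\beta_i$ change the expected gain from opening a main box by $O(\epsilon)$, and that from opening item $i$ by $O(p_i\epsilon)$. If the large prizes found are just $x$, or number two or more, \eqref{gain} shows that all present and future gains are negative. So the policy stops.

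Suppose the only large prize found is $y$. Opening a main box then loses at least $0.2\,\delta$, and all later openings can recover only $O(\epsilon)$. Each item has positive gain. So the policy opens remaining items until one is nonempty or none is left, and then stops.

From now on we consider only policies that behave in this way. For each $\xi$, such a policy has a \emph{list} of boxes that it opens for as long as no large prize appears. If the list includes main box $K+1$, it ends there.

\emph{(ii) The main boxes.} Up to $O(\epsilon)$, the payoff is the expectation of $z_s$, where $s$ is the first listed main box with a large prize. We count zero if there is none. Since $z_1>\cdots>z_{K+1}>0$, the order $1,\dots,K+1$ maximizes this quantity in every realization.

Conditional on $\xi$, any other sequence loses at least $\delta^3/2$. If it omits $K+1$, consider the event that none of $1,\dots,K$ has a large prize. If it omits some $s\le K$, consider the event that among these only $s$ has one. If it reverses some $s<s'\le K$, consider the event that among these only $s$ and $s'$ have one. Each event has probability at least $\delta^2/2$ and gives a loss of at least $\delta$.

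Since $2^{-K}\delta^3/2$ exceeds $O(\epsilon)$, the optimal policy lists all main boxes in order, for every $\xi$. All such policies have exactly the same $G_\varnothing$, namely
\[
G_\varnothing=\sum_sP_s\Bigl[z_s+2\epsilon\sum_{s'<s}\eta_{s'}\bigl((1-\nu_s)w_{k+s-s'}+\nu_sw_{k+s-s'-1}\bigr)\Bigr].
\]

\emph{(iii) The items.} Given $\xi$, say that item $i$ has \emph{position} $t$ if $t$ main boxes precede it on the list. An unlisted item has position $K+1$. Conditional on $\xi$ and on $J=\{i\}$, the payoff is, up to $O(\epsilon)$,
\[
\sum_{s\le t}P_s(z_s+\nu_sr_i')+\sum_{s>t}P_sr_i=C_i+\sum_{s>t}P_s\phi_{is},
\qquad\text{where } C_i=\sum_sP_s(z_s+\nu_sr_i').
\]
The sum $\sum_{s>t}P_s\phi_{is}$ is zero for $t=t(i)$ and for $t=K+1$. For every other $t$ it is at most $-\delta^2/4$. This is because $P_s\ge\delta/2$, while $\phi_{is}\le-\delta/2$ for $s\le t(i)$ and $\phi_{is}\ge\delta/2$ for $t(i)<s\le K$.

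Using any other position for even one $\xi$ therefore lowers the bracket in \eqref{exp} by at least $2^{-K}\epsilon\delta^2/4-O(\epsilon^2)>0$. So the optimal policy lists each item in position $t(i)$ or not at all. The set $S$ of listed items is then a plan. Conversely, every plan arises from a policy with the properties found in (i)--(iii).

\subsection*{Step 5. The payoff of a plan}

For such a policy, $G_i-C_i$ comes only from the small prizes and the charge $\epsilon\beta_i$. With probability $1-O(\delta)$, none of the main boxes $1,\dots,K$ holds a large prize. Suppose this is so, and that $J=\{i\}$.

If $i\in S$, Pandora collects the first $t(i)$ small prizes and pays $\epsilon\beta_i$. Her one large prize is $x$ with probability $0.9+O(\delta)$, and otherwise $y$. If $i\notin S$, she collects all $K$ small prizes and opens main box $K+1$. With probability $0.4$ she finds $x$ and stops. With probability $0.6$ she finds $y$, goes on to item $i$, and pays $\epsilon\beta_i$. In both of these last two cases $N(b)=k$. By \eqref{small},
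\[
G_i=C_i+\epsilon E\Bigl[\ind[i\in S]\bigl(\bar U_{t(i)}+U_{t(i)}-\beta_i\bigr)+\ind[i\notin S]\bigl(\bar U_*+U_*-0.6\,\beta_i\bigr)\Bigr]+O(\epsilon\delta).
\]

Now suppose $J=\{i,i'\}$. Up to $O(\delta)$, the payoff is $0.2+0.1\times0.1$ if either item is in $S$, and $0.14+0.6\times0.1$ otherwise. Hence
\[
G_{ii'}=0.21-0.01\Pr(i,i'\notin S)+O(\delta).
\]

Substitute these expressions into \eqref{exp}. Apply \eqref{beta}, and then \eqref{sq} with $R$ the complement of $S$ and with $A-T^*$ in place of $T$. The expected payoff is
\[
Q\bigl[C+\epsilon^2\Phi(S)+O(\epsilon^2\delta)\bigr],
\]
where
\[
C=G_\varnothing+\epsilon\sum_ia_iC_i+\epsilon^2\Bigl[\sum_ia_i(\bar U_{t(i)}-\beta_i)+0.21\sum_{i<i'}a_ia_{i'}+\frac{(A-T^*)^2}{200}\Bigr]
\]
does not depend on the plan. Choose $\delta$ so small that the error term is less than $\epsilon^2\Sigma\eta W$ in absolute value. By Lemma 3, the player has a winning strategy if and only if the value is at least
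\[
Q\bigl[C+\epsilon^2(\Phi^*-2\Sigma\eta W)\bigr].
\]
This threshold and all the data of the boxes are rationals computable in polynomial time. \qed

\end{document}
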